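# Personalization Removes the Byzantine Heterogeneity Floor: Minimax Rates for Any Number of Adversarial Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

When some clients of a federation are adversarial, any shared model suffers an error that grows with the heterogeneity of the correct clients and does not vanish with more data. We show that giving each client its own model removes this error while keeping the statistical benefit of collaboration, and we determine the price that remains. Consider $n$ clients with $m$ samples each and arbitrary distributions. An adversary reads all the data and controls $f<n$ clients. For every class of VC dimension $d$, with $\min\{d,m\}\ge\log(en)$, the minimax average excess risk of the correct clients over their best common classifier is, up to universal constants,

$$\min\left\{1,\ \sqrt{\frac dm},\ \frac{\sqrt{nd}+b\sqrt{\log(en/b)}}{(n-f)\sqrt m}\right\},\qquad b=\min\{f,n-f\}.$$

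In particular, collaboration survives an adversarial majority, and in high dimension it stops helping only when about $\sqrt n$ correct clients remain. The upper bound also holds when the benchmark is itself personalized. For convex losses we give a polynomial-time algorithm with no heterogeneity assumption. It is optimal in high dimension when at least $\sqrt n$ clients are correct.

## 1 Introduction

In federated learning (FL), $n$ clients with $m$ samples each pool their information. If all of them are correct, a class of complexity $d$ can be learned with excess risk of order $\sqrt{d/(nm)}$, whereas a lone client gets $\sqrt{d/m}$. For the average risk, this gain holds however different the clients' distributions are.

**Robustness.** That last property fails once $f$ clients are adversarial, or *Byzantine*. Suppose that half of the clients always report the label $+1$ on some input and the other half always report $-1$. The $f\le n/2$ adversaries may lie in either half. Any single classifier then has excess risk at least $f/(2(n-f))$ in one of the two cases, however large $m$ is. In optimization, this *heterogeneity floor* takes the form $\frac fnG^2$, where $G$ bounds the dissimilarity of the correct gradients (Karimireddy et al., 2022; Allouah et al., 2023).

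**Personalization.** Allouah et al. (2024) asked how far personalized models mitigate the problem. They let each client interpolate, with weight $\lambda$, between its own loss and a robust aggregate. Their bound trades a floor of order $\lambda^2\frac fnG^2$ against a local error of order $(1-\lambda)\sqrt{d/m}$. A client thus pays either for heterogeneity or for learning on its own. They leave open what other personalization schemes can achieve. We answer this question over all protocols, and show that on average over the correct clients neither cost is necessary.

### 1.1 Problem Setting

Client $i\in[n]$ draws a dataset $S_i$ of $m$ i.i.d. samples from a distribution $\mathcal D_i$, independently of the other clients. **We assume no relation between the distributions.** For a parameter set $\Theta$ and a loss $\ell$, the risk of client $i$ is $\mathcal R_i(\theta)=\mathbb E_{z\sim\mathcal D_i}\ell(\theta,z)$.

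The adversary knows the distributions, the protocol and every dataset. It chooses a set $\mathcal C$ of $k:=n-f\ge1$ correct clients and replaces the other datasets arbitrarily. It is *static* if $\mathcal C$ is fixed before the data are drawn, and *adaptive* otherwise. We write $\mathcal L_i(\theta)$ for the average loss on the dataset reported by client $i$.

A protocol maps the reports to one model $\theta_i$ per client. We measure it by

$$\mathcal E:=\frac1k\sum_{i\in\mathcal C}\mathcal R_i(\theta_i)-\inf_{u\in\Theta}\mathcal R_{\mathcal C}(u),\qquad \mathcal R_{\mathcal C}:=\frac1k\sum_{i\in\mathcal C}\mathcal R_i. \tag{1}$$

If all the $\theta_i$ are forced to be equal, this is the usual objective of Byzantine-robust FL. Our lower bounds also cover interactive protocols, since adversarial clients can run any protocol faithfully on forged datasets.

Let $\xi_i(\theta):=\mathcal R_i(\theta)-\frac1m\sum_{z\in S_i}\ell(\theta,z)$ be the sampling error of the original dataset, so that $\xi_i=\mathcal R_i-\mathcal L_i$ for $i\in\mathcal C$. We set $b:=\min\{f,k\}$ and read $b\sqrt{\log(en/b)}$ as $0$ when $b=0$. The letters $c,C,C_0,C_1$ denote universal positive constants.

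### 1.2 Contributions

**The minimax rate.** Theorem 3 establishes the rate in the abstract for every VC class and every $0\le f<n$, with no logarithmic gap. For $f\le n/2$, its collaborative term is

$$\sqrt{\frac d{nm}}+\frac fn\sqrt{\frac{\log(en/f)}m}.$$

The cost of the adversaries depends on neither $d$ nor the heterogeneity. To our knowledge, such a bound was previously available only for identical or nearly identical distributions (Jain and Orlitsky, 2020).

**A threshold at $\sqrt n$ correct clients.** When $d\ge n$, the collaborative term is $\frac n{n-f}\sqrt{d/(nm)}$. It meets the local rate at $n-f\asymp\sqrt n$. In this regime the lower bound already holds for identically distributed clients and a static adversary, so heterogeneity does not change the rate at all.

**Groups, individuals and architectures.** One algorithm, which need not know $f$, protects all groups of correct clients at once (Theorem 2). It gives all but a few correct clients an individual bound with no $G^2$ term (Corollary 1). It also competes with any personalization architecture of finite complexity (Corollary 2).

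**A polynomial-time algorithm.** For convex losses, one convex–concave program achieves $\frac n{n-f}\sqrt{(d+f)/(nm)}$ against a static adversary. For strongly convex losses and $f<n/2$, it achieves $(d+f)/((n-2f)m)$ (Theorem 1).

Neither algorithm tries to identify the adversaries. The server plays against a challenger, who names a group of clients and a model that would have served this group better. Against a random challenge, the server can give each client the challenger's own model, *conditioned on that client being in the group*. This reply leaves the challenger no empirical advantage. Our main observation is that it also has low statistical complexity, whatever the data are. The minimax theorem then yields a single assignment of models that answers every challenge and generalizes.

### 1.3 Paper Outline

Section 2 develops this idea for convex losses. Section 3 treats general bounded losses and states the minimax theorem. Appendix A discusses related work and the origin of the tools we use. Appendix B states the standard results we rely on, and Appendix C contains all proofs.

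## 2 Warm-up: Convex Learning with Adversaries

In this section $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le B\}$ and $1\le f<n$.

**Assumption 1 (Convexity).** For every $z$, the function $\ell(\cdot,z)$ is continuous and $\mu$-strongly convex on $\Theta$, where $\mu\ge0$.

**Assumption 2 (Sub-Gaussian noise).** There is $\sigma>0$ such that, for all $i$, all $\theta,\theta'\in\Theta$ and $z\sim\mathcal D_i$, the variable $Y=\ell(\theta,z)-\ell(\theta',z)$ satisfies $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2\sigma^2\|\theta-\theta'\|^2/2}$ for all $t\in\mathbb R$.

By Jensen's inequality, Assumption 2 holds if the gradient noise is $\sigma$-sub-Gaussian in every direction. It concerns the noise within a client and says nothing about differences between clients.

The server chooses $\mathbf x=(\theta_0,\theta_1,\dots,\theta_n,\Sigma)$ in

$$\mathcal X:=\Theta^{n+1}\times\{\Sigma:\ \Sigma\succeq I/d,\ \operatorname{tr}\Sigma\le2\}.$$

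Here $\theta_0$ is a center, and $\Sigma$ describes the directions in which clients may cheaply move away from it. We write $\|w\|_{\Sigma^{-1}}^2=w^\top\Sigma^{-1}w$.

The challenger chooses symmetric $(d+1)\times(d+1)$ matrices $A_i=\begin{pmatrix}p_i&v_i^\top\\v_i&M_i\end{pmatrix}$, for $0\le i\le n$, in the set $\mathcal A$ defined by

$$p_0=1,\quad \operatorname{tr}M_0\le B^2,\quad 0\preceq A_i\preceq A_0,\quad \|v_i\|\le Bp_i,\quad \sum_{i=1}^nA_i\succeq kA_0 .$$

These constraints relax the moments of a random pair $(U,u)$ with $|U|=k$ and $u\in\Theta$. For such a pair, $A_0=\mathbb E[(1,u)(1,u)^\top]$ and $A_i=\mathbb E[\mathbf 1_{i\in U}(1,u)(1,u)^\top]$.

Let $\widetilde{\mathcal L}_i:=\mathcal L_i-\frac\mu2\|\cdot\|^2$. For $\tau>0$, the payoff is

$$\begin{aligned}\Psi(\mathbf x,A):={}&\sum_{i=1}^n\Big[p_i\mathcal L_i(\theta_i)-p_i\widetilde{\mathcal L}_i(v_i/p_i)-\tfrac\mu2\operatorname{tr}M_i\Big]\\&+\tau\Big[\operatorname{tr}M_0-2\langle v_0,\theta_0\rangle+\|\theta_0\|^2+\frac2f\sum_{i=1}^np_i\|\theta_i-\theta_0\|_{\Sigma^{-1}}^2\Big],\end{aligned}$$

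where $p_i\widetilde{\mathcal L}_i(v_i/p_i):=0$ if $p_i=0$.

> **Algorithm 1 (Minimax personalization, convex losses).**
> 1. Compute $\mathbf x\in\arg\min_{\mathcal X}\max_{A\in\mathcal A}\Psi(\mathbf x,A)$.
> 2. Give $\theta_i$ to client $i$.

**On the running time.** The map $(w,\Sigma)\mapsto w^\top\Sigma^{-1}w$ is jointly convex, and so is the perspective of the convex function $\widetilde{\mathcal L}_i$. Hence $\Psi$ is continuous, convex in $\mathbf x$ and concave in $A$. Both domains are compact and given by semidefinite constraints, which are strictly feasible once $p_0$ is fixed. Given bounded, computable loss values and subgradients, the ellipsoid method finds an $\varepsilon$-optimal $\mathbf x$ in polynomial time (Nemirovski et al., 2010). This adds $\varepsilon/k$ to the bounds of Theorem 1.

### 2.1 On the Effect of the Adversaries

**Lemma 1.** *Under Assumption 1, whatever datasets are reported,*

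$$\min_{\mathcal X}\max_{\mathcal A}\Psi\le B^2\Big(3\tau-\frac\mu2(n-2f)_+\Big)_+ .$$

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. Set $D=d+f+\log(1/\delta)$ for a static adversary, and $D=d+f\log(en/f)+\log(1/\delta)$ for an adaptive one. Algorithm 1 satisfies each of the following with probability at least $1-\delta$.*

*(i) For any $f<n$, with $\tau=\frac\sigma B\sqrt{nD/m}$,*

$$\mathcal E\le C\sigma B\,\frac n{n-f}\sqrt{\frac D{nm}}.$$

*(ii) If $\mu>0$ and $f<n/2$, with $\tau=\mu(n-2f)/6$,*

$$\mathcal E\le\frac{C\sigma^2D}{\mu(n-2f)m}.$$

**Tightness.** Part (i) is optimal whenever $D=O(d)$ and $k\ge\sqrt n$, by the next result.

**Proposition 1.** *There is a linear loss for which the following holds. For every protocol, some static adversary and some identical distributions satisfying Assumption 2 force $\mathbb E\,\mathcal E\ge c\,\sigma B\sqrt{d/m}\,\min\{1,\sqrt n/k\}$.*

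**Interpretation.** Consider mean estimation, with $\ell(\theta,z)=\|\theta-z\|^2$ and $\mathcal D_i=\mathcal N(\nu_i,I)$ for some $\nu_i\in\Theta$. Let $\Delta^2$ be the average squared distance of the correct means to their centroid. Part (ii) gives

$$\frac1k\sum_{i\in\mathcal C}\|\theta_i-\nu_i\|^2\le\Delta^2+\frac{CD}{(n-2f)m}.$$

The term $\Delta^2$ is the error of the best common estimate, and the adversaries do not inflate it. In comparison, the bound of Allouah et al. (2024, Proposition 1) is at least of order $\frac fn\cdot\frac dm$ for every $\lambda$, even when $\Delta=0$.

## 3 Classification with Adversaries

We now drop convexity and let $\Theta$ be arbitrary.

**Assumption 3 (Bounded complexity).** The functions $\ell(\theta,\cdot)$ take values in $[0,1]$ and form a pointwise measurable class of pseudo-dimension at most $d$, where $d\ge1$.

For binary classification with the 0–1 loss, $d$ is the VC dimension. For a finitely supported distribution $q$ on $\Theta$, we write $\mathcal R_i(q)$, $\mathcal L_i(q)$ and $\xi_i(q)$ for expectations under $q$.

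### 3.1 Algorithm & Empirical Error

Fix an integer $s\in[n]$ and $\delta\in(0,1]$. With $C_0$ the constant of Lemma 3 below, define

$$\rho:=C_0\sqrt{\frac{d+s\log(en/s)+\log(1/\delta)}m},\qquad N(a):=\|a\|_2+\frac{\|a\|_1}{\sqrt s}.$$

For a group $U\subseteq[n]$, let $b_U:=\min\{|U|,n-|U|\}$. Let $q=(q_0,\dots,q_n)$ be distributions on a finite set $\mathcal F\subseteq\Theta$. We measure the amount of personalization inside $U$ by

$$\Omega_U(q):=\sum_{\theta\in\mathcal F}N\big((q_i(\theta)-q_0(\theta))_{i\in U}\big).$$

The payoff of a challenge $(U,u)$ is

$$\Gamma(q;U,u):=\sum_{i\in U}\big(\mathcal L_i(q_i)-\mathcal L_i(u)\big)+\rho\,\Omega_U(q)-\frac{2\rho\,b_U}{\sqrt s}.$$

> **Algorithm 2 (Minimax personalization, bounded losses).**
> 1. Choose a finite $\mathcal F\subseteq\Theta$ such that every $u\in\Theta$ has some $u'\in\mathcal F$ with $\max_i|\mathcal L_i(u)-\mathcal L_i(u')|\le\rho/\sqrt n$.
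> 2. Compute $q$ minimizing $\max_{U\subseteq[n],\,u\in\mathcal F}\Gamma(q;U,u)$.
> 3. Give client $i$ a model drawn from $q_i$.

The set $\mathcal F$ exists because the vectors of reported losses lie in $[0,1]^n$. The algorithm is not efficient in general, and we use it to determine what is statistically possible.

**Lemma 2.** *Whatever datasets are reported, $\min_q\max_{U,u}\Gamma(q;U,u)\le2\rho\sqrt n$.*

### 3.2 Generalization Gap & Benefit of Collaboration

The norm $N$ is chosen to dominate the sampling errors. Define

$$\widehat\rho:=\sup_{\theta\in\Theta}\max\left\{\max_{|T|=s}\Big(\sum_{i\in T}\xi_i(\theta)^2\Big)^{1/2},\ \frac1{\sqrt n}\Big|\sum_{i=1}^n\xi_i(\theta)\Big|\right\}.$$

**Lemma 3.** *Under Assumption 3, for a large enough universal $C_0$, we have $\mathbb P(\widehat\rho>\rho+t)\le\delta e^{-mt^2/2}$ for all $t\ge0$. Moreover, $|\sum_ia_i\xi_i(\theta)|\le\widehat\rho\,N(a)$ for all $a\in\mathbb R^n$ and $\theta\in\Theta$.*

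**Theorem 2.** *Let Assumption 3 hold, and run Algorithm 2 against any adaptive adversary. With probability at least $1-\delta$, simultaneously for all $U\subseteq\mathcal C$ and $u\in\Theta$,*

$$\sum_{i\in U}\big(\mathcal R_i(q_i)-\mathcal R_i(u)\big)\le\rho\Big(7\sqrt n+\frac{4b_U}{\sqrt s}\Big). \tag{2}$$

*If $d\ge\log(en)$, the choice $\delta=1/n$ and $s=\max\{1,\lceil b^2/n\rceil\}$ gives*

$$\mathbb E\,\mathcal E\le C\,\frac{\sqrt{nd}+b\sqrt{\log(en/b)}}{(n-f)\sqrt m}. \tag{3}$$

Since (2) holds for every group, gains for some clients cannot hide losses for many others. Let $\Phi_i:=\sup_\theta|\mathcal R_i(\theta)-\mathcal R_{\mathcal C}(\theta)|$ be the discrepancy of client $i$.

**Corollary 1.** *Let Assumption 3 hold with $d\ge\log(en)$. Take $\delta=e^{-d}$ and $s=\min\{n,\lceil d/\log(en)\rceil\}$, which do not depend on $f$. With probability at least $1-e^{-d}$, for every $\eta\in(0,1)$, all but at most $\eta k$ correct clients satisfy*

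$$\mathcal R_i(q_i)-\inf_\theta\mathcal R_i(\theta)\le2\Phi_i+\frac{C_1}{\sqrt m}\Big(\frac{\sqrt{nd}}{\eta k}+\sqrt{\log(en)}\Big).$$

This has the form of the full-collaboration bound of Allouah et al. (2024, Theorem 1), with $\sqrt{\log(en)/m}$ in place of the floor $\frac fnG^2$. The benchmark can also be personalized.

**Corollary 2.** *Let $\ell$ take values in $[0,1]$, and let $\mathcal P\subseteq\Theta^n$ be any family of assignments of models to clients. Suppose that the functions $(i,z)\mapsto\ell(u_i,z)$, for $u\in\mathcal P$, satisfy Assumption 3 with $d\ge\log(en)$. Then some protocol achieves (3) with the benchmark in (1) replaced by $\inf_{u\in\mathcal P}\frac1k\sum_{i\in\mathcal C}\mathcal R_i(u_i)$.*

This covers clustering and shared representations with local heads. It needs no separation, realizability or task-diversity condition.

### 3.3 Lower Bounds & Minimax Rate

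Fix a class of binary classifiers of VC dimension $d$, with the 0–1 loss, and assume $\min\{d,m\}\ge\log(en)$. Protocols may output arbitrary randomized classifiers. Each part of (3) is forced by its own attack.

**Proposition 2.** *For every protocol, some static adversary and some identical distributions force*

$$\mathbb E\,\mathcal E\ge c\min\Big\{1,\sqrt{\frac dm},\frac{\sqrt{nd}}{k\sqrt m}\Big\}.$$

**Proposition 3.** *For every protocol, some adaptive adversary and some distributions force*

$$\mathbb E\,\mathcal E\ge c\,\frac bk\sqrt{\frac{\log(en/b)}m}.$$

**Theorem 3 (Main result).** *For every pointwise measurable class of VC dimension $d$ and all $0\le f<n$, if $\min\{d,m\}\ge\log(en)$, then up to universal constants*

$$\inf_{\text{protocol}}\ \sup_{\mathcal D_1,\dots,\mathcal D_n,\ \text{adversary}}\mathbb E\,\mathcal E\ \asymp\ \min\left\{1,\ \sqrt{\frac dm},\ \frac{\sqrt{nd}+b\sqrt{\log(en/b)}}{(n-f)\sqrt m}\right\}.$$

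*If $d\ge n$, the rate is unchanged when the adversary is static and the distributions are identical.*

**Interpretation.** A server that knew $\mathcal C$ would achieve $\sqrt{d/(km)}$. When $d\ge n$, not knowing $\mathcal C$ multiplies this by $\sqrt{n/k}$, up to the point where local learning is as good. The attack behind Proposition 2 explains the factor. The adversary builds about $n/k$ forged federations, each sharing about $k^2/n$ clients with the true one and fitted to their data. A shared client cannot tell which of its two federations is real, so it can rely only on the clients common to both. At $k\approx\sqrt n$, it can rely only on itself.

## 4 Conclusion & Future Work

The heterogeneity floor of Byzantine-robust FL comes from requiring a single model. Once each client may receive its own, the average risk of the correct clients obeys a rate with no heterogeneity term, for any number of adversaries.

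Several questions remain open. Proposition 3 uses adaptivity, so we have not determined the dimension-free term for static adversaries when $d\ll n$. Our fast rate for strongly convex losses requires $f<n/2$. Our guarantees concern groups and most clients, rather than the worst client. For $f\ge n/2$ this is unavoidable (see the remark in Appendix C.6). Finally, we have not optimized communication, and it would be valuable to match Theorem 1 with a few rounds of gradient exchange.

## References

- Allouah, Y., El Mrini, A., Guerraoui, R., Gupta, N., and Pinot, R. (2024). Fine-tuning personalization in federated learning to mitigate adversarial clients. *NeurIPS*.
- Allouah, Y., Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R., and Stephan, J. (2023). Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. *AISTATS*.
- Argyriou, A., Evgeniou, T., and Pontil, M. (2008). Convex multi-task feature learning. *Machine Learning*, 73.
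- Charikar, M., Steinhardt, J., and Valiant, G. (2017). Learning from untrusted data. *STOC*.
- Christiano, P. (2016). Collaborative prediction with expert advice. arXiv:1603.06265.
- Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. *Annals of Statistics*, 51.
- Freund, Y., Schapire, R., Singer, Y., and Warmuth, M. (1997). Using and combining predictors that specialize. *STOC*.
- Jain, A. and Orlitsky, A. (2020). A general method for robust learning from batches. *NeurIPS*.
- Karimireddy, S. P., He, L., and Jaggi, M. (2022). Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*.
- Karmalkar, S., Klivans, A., and Kothari, P. (2019). List-decodable linear regression. *NeurIPS*.
- Konstantinov, N., Frantar, E., Alistarh, D., and Lampert, C. (2020). On the sample complexity of adversarial multi-source PAC learning. *ICML*.
- Li, T., Hu, S., Beirami, A., and Smith, V. (2021). Ditto: Fair and robust federated learning through personalization. *ICML*.
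- Maurer, A. and Pontil, M. (2013). Excess risk bounds for multitask learning with trace norm regularization. *COLT*.
- Nemirovski, A., Onn, S., and Rothblum, U. (2010). Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35.
- Qiao, M. (2018). Do outliers ruin collaboration? *ICML*.
- Qiao, M. and Valiant, G. (2018). Learning discrete distributions from untrusted batches. *ITCS*.
- Raghavendra, P. and Yau, M. (2020). List decodable learning via sum of squares. *SODA*.
- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8.
- Steinhardt, J. (2017). Does robustness imply tractability? A lower bound for planted clique in the semi-random model. arXiv:1704.05120.
- Tian, Y., Li, M., and Avella Medina, M. (2026). Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms. arXiv:2607.02681.
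- Toso, L. F., Anderson, J., Pinot, R., and Gupta, N. (2026). Byzantine-robust federated representation learning. arXiv:2609.36660.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhu, B., Wang, L., Pang, Q., Wang, S., Jiao, J., Song, D., and Jordan, M. I. (2023). Byzantine-robust federated learning with optimal statistical rates. *AISTATS*.

## A Related Work

**One model from untrusted sources.** Qiao and Valiant (2018) introduced learning from untrusted batches. For classification with identical distributions and a static adversarial minority, Konstantinov et al. (2020) obtain $\widetilde O(\sqrt{d/(km)}+\frac fn\sqrt{d/m})$. Jain and Orlitsky (2020) obtain $O(\frac fn\sqrt{\log(n/f)/m})$ when $f\le0.4n$ and $n$ is large enough. Their model allows heterogeneity only within a total-variation radius, which adds to the error. For identically distributed clients with strongly convex losses, Zhu et al. (2023) obtain squared errors of the form $\frac1m(\frac dn+\frac fn)$, up to logarithms. Theorems 1 and 2 recover these rates under arbitrary heterogeneity.

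**Personalization as a defense.** Li et al. (2021) proposed personalization as a source of robustness. Allouah et al. (2024), whose question we take up, quantified this for interpolated losses. Qiao (2018) allows different input distributions but assumes a common noiseless labeling function. Duan and Wang (2023) regularize toward a center and incur a contamination error of order $\frac fn\sqrt{d/m}$.

Tian et al. (2026) show that many regularizers share this dimension dependence, and remove it by filtering, under a correct majority and local strong convexity. They estimate global and local minimizers, so their guarantees and ours are not directly comparable. Toso et al. (2026) remove the floor when the data follow a shared representation with linear heads, $f/n$ is small and the initialization is close to the truth. Corollary 2 needs none of these conditions, but unlike their method it is not computationally efficient.

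**Online collaboration.** The closest objective is that of Christiano (2016), who bounds the regret of every group of honest users against its best expert, for any number of adversaries. His bound concerns realized losses in an online game. Converting it into a risk bound requires future samples to be hidden from the adversary. This restriction is essential. With $2^d$ experts and $k<n/2$, his per-round rate is about $\sqrt{(d/k+\log(n/k))/m}$, which Proposition 2 rules out in our model when $k\ll n$ and $d,m$ are large.

**Origin of the tools.** Conditioning on a client's membership appears in the specialists framework (Freund et al., 1997), which Christiano uses. It also appears in rounding schemes for list-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020): our $v_i/p_i$ is the "vote" of Karmalkar et al. A learned ellipsoid controlling a trace norm is used by Argyriou et al. (2008) and, against adversaries, by Charikar et al. (2017). Maurer and Pontil (2013) prove generalization bounds for the trace norm. The overlapping federations of Appendix C.6 are in the spirit of the overlapping cliques of Steinhardt (2017), who finds a $\sqrt n$ threshold for semi-random planted clique. Our contributions are the penalized games, the data-independent bounds on their values, and the couplings that give matching lower bounds.

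## B Definitions and Standard Results

We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the trace, Frobenius and operator norms. The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{t\in T}\langle G,t\rangle$, where $G$ is standard Gaussian. Besides the inequalities of Dudley, McDiarmid and Pinsker, we use the following results.

**(F1)** (Sion, 1958.) A continuous convex–concave function on a product of compact convex sets satisfies $\min\max=\max\min$.

**(F2)** (Vershynin, 2018, Theorems 8.5.5 and 8.6.1.) Let $T$ be a bounded subset of a Euclidean space. Let $(X_t)_{t\in T}$ be a separable process whose increments $X_t-X_{t'}$ are centered and sub-Gaussian with variance proxy $\alpha^2\|t-t'\|^2$. For every $x\ge0$, with probability at least $1-2e^{-x^2}$,

$$\sup_{t,t'\in T}|X_t-X_{t'}|\le C\alpha\big(w(T)+x\operatorname{diam}T\big).$$

**(F3)** (Vershynin, 2018, Theorem 7.3.1.) A standard Gaussian $k\times d$ matrix satisfies $\mathbb E\|G\|_{\rm op}\le\sqrt k+\sqrt d$.

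**(F4)** (van der Vaart and Wellner, 1996, Theorem 2.6.7.) Under Assumption 3, for every probability measure $P$ and $\varepsilon\in(0,1)$, the loss class has an $\varepsilon$-cover in $L_2(P)$ of size at most $(2/\varepsilon)^{Cd}$.

## C Proofs

### C.1 Proof of Lemma 1

By (F1), it suffices to reply to each fixed $A\in\mathcal A$. Let $V=M_0-v_0v_0^\top\succeq0$ and $t=\operatorname{tr}V\in[0,B^2]$. Choose

$$\theta_0=v_0,\qquad\theta_i=v_i/p_i,\qquad\Sigma=V/t+I/d,$$

with $\theta_i=\theta_0$ if $p_i=0$, and $\Sigma=I/d$ if $t=0$. This point lies in $\mathcal X$, and $V\preceq t\Sigma$.

Put $w_i=\theta_i-\theta_0$ and $V_i=M_i-p_i\theta_i\theta_i^\top$. Since $A_i\succeq0$, we have $V_i\succeq0$. Substituting into the payoff gives

$$\Psi=-\frac\mu2\sum_{i=1}^n\operatorname{tr}V_i+\tau\Big[t+\frac2f\sum_{i=1}^np_i\|w_i\|_{\Sigma^{-1}}^2\Big]. \tag{4}$$

The congruence by $\begin{pmatrix}1&0\\-v_0&I\end{pmatrix}$ preserves the semidefinite order. It maps

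$$A_0\mapsto\begin{pmatrix}1&0\\0&V\end{pmatrix},\qquad A_i\mapsto p_i(1,w_i)(1,w_i)^\top+\begin{pmatrix}0&0\\0&V_i\end{pmatrix}.$$

**Bounding the penalty.** From $A_i\preceq A_0$ we get, for all $x\in\mathbb R$ and $y\in\mathbb R^d$,

$$p_i(x+\langle y,w_i\rangle)^2\le x^2+y^\top Vy .$$

If $p_i<1$, take $x=p_i\langle y,w_i\rangle/(1-p_i)$. If $p_i=1$, letting $x\to\pm\infty$ forces $w_i=0$. In both cases,

$$p_iw_iw_i^\top\preceq(1-p_i)V\preceq(1-p_i)t\,\Sigma .$$

Hence both $p_i\|w_i\|^2$ and $p_i\|w_i\|_{\Sigma^{-1}}^2$ are at most $(1-p_i)t$. The top-left entry of $\sum_{i\ge1}A_i\succeq kA_0$ gives $\sum_i(1-p_i)\le f$. So the bracket in (4) is at most $3t$.

**Bounding the curvature term.** After the congruence, the bottom-right block of $\sum_{i\ge1}A_i\succeq kA_0$ gives

$$\sum_i\big(\operatorname{tr}V_i+p_i\|w_i\|^2\big)\ge kt.$$

Since $\sum_ip_i\|w_i\|^2\le ft$ and $V_i\succeq0$, we get $\sum_i\operatorname{tr}V_i\ge(n-2f)_+t$. Thus $\Psi\le(3\tau-\frac\mu2(n-2f)_+)\,t$, and the lemma follows from $0\le t\le B^2$. ∎

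### C.2 Proof of Theorem 1

First let $\mathcal C$ be fixed, and let $u$ minimize $\mathcal R_{\mathcal C}$. View $\boldsymbol\theta=(\theta_i)_{i\in\mathcal C}$ as a $k\times d$ matrix, and define

$$W=\boldsymbol\theta-\mathbf 1\theta_0^\top,\qquad Q=\|\theta_0-u\|^2+\frac{\|W\|_*^2}f,\qquad X(\boldsymbol\theta)=\sum_{i\in\mathcal C}\big(\xi_i(\theta_i)-\xi_i(u)\big).$$

**Empirical error.** The challenge $A_0=(1,u)(1,u)^\top$, $A_i=\mathbf 1_{i\in\mathcal C}A_0$ belongs to $\mathcal A$. Its payoff is

$$\sum_{i\in\mathcal C}\big(\mathcal L_i(\theta_i)-\mathcal L_i(u)\big)+\tau\Big[\|\theta_0-u\|^2+\frac2f\|W\Sigma^{-1/2}\|_F^2\Big].$$

We have $\|W\|_*^2\le\|W\Sigma^{-1/2}\|_F^2\,\|\Sigma^{1/2}\|_F^2\le2\|W\Sigma^{-1/2}\|_F^2$. The output of Algorithm 1 therefore satisfies

$$\sum_{i\in\mathcal C}\big(\mathcal L_i(\theta_i)-\mathcal L_i(u)\big)+\tau Q\le\min\max\Psi. \tag{5}$$

**Generalization gap.** Let $\beta=C'\sigma\sqrt{nD/m}$, with $C'$ a large universal constant. We claim that, with probability at least $1-\delta$,

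$$X(\boldsymbol\theta)\le\tau Q+\beta^2/\tau\quad\text{for all }\boldsymbol\theta\in\Theta^k\text{ and }\theta_0\in\Theta. \tag{6}$$

By independence and Assumption 2, the increments of $X$ are sub-Gaussian with variance proxy $\sigma^2\|\boldsymbol\theta-\boldsymbol\theta'\|_F^2/m$. For $a>0$, let $T_a$ be the set of $\boldsymbol\theta\in\Theta^k$ for which some $\theta_0\in\Theta$ gives $Q\le a^2$. It contains $\mathbf 1u^\top$, where $X$ vanishes. Writing $\boldsymbol\theta-\mathbf 1u^\top=\mathbf 1(\theta_0-u)^\top+W$ and using (F3), we get

$$w(T_a)\le a\sqrt{kd}+a\sqrt f(\sqrt k+\sqrt d)\le3a\sqrt{nD},\qquad\operatorname{diam}T_a\le2a(\sqrt k+\sqrt f)\le4a\sqrt n .$$

Let $r=\beta/\tau$. For each integer $j\ge1$, apply (F2) to $T_{jr}$ with $x=j\sqrt D$. Since $D\ge2+\log(1/\delta)$, the failure probabilities sum to at most $\delta$. Outside these events, for every $j$,

$$\sup_{T_{jr}}X\le7C\sigma\sqrt{nD/m}\;j^2r\le\tfrac12\beta j^2r .$$

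Given $(\boldsymbol\theta,\theta_0)$, take $j=\lfloor\sqrt Q/r\rfloor+1$. Then $\boldsymbol\theta\in T_{jr}$ and $j^2\le2+2Q/r^2$, which proves (6).

**Conclusion.** Combining (5), (6) and Lemma 1,

$$k\,\mathcal E\le B^2\Big(3\tau-\frac\mu2(n-2f)_+\Big)_++\frac{\beta^2}\tau .$$

In case (i), both terms are $O(\sigma B\sqrt{nD/m})$. In case (ii), the first term vanishes, and $k\ge n/2$ gives the stated bound.

For an adaptive adversary, apply (6) to the original data of each of the $\binom nf$ possible sets $\mathcal C$, with confidence parameter $\delta/\binom nf$. Inequality (5) is deterministic, and $\log\binom nf\le f\log(en/f)$. The same conclusion follows with the larger value of $D$. ∎

### C.3 Proof of Lemma 2

The payoff is continuous and convex in $q$, and there are finitely many challenges. By (F1), it suffices to find, for each random pair $(U,u)$, a reply $q$ with $\mathbb E\,\Gamma(q;U,u)\le2\rho\sqrt n$.

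Define the events $E_i=\{i\in U\}$ for $i\in[n]$, and $E_0=\{|U|>n/2\}$. For $0\le i\le n$, let $p_i=\mathbb P(E_i)$ and let $q_i$ be the law of $u$ given $E_i$. If $p_i=0$, choose $q_i$ arbitrarily.

**The losses cancel.** For each $i\in[n]$, we have $\mathbb E[\mathbf 1_{E_i}\mathcal L_i(u)]=p_i\mathcal L_i(q_i)$. So the first sum in $\Gamma$ has expectation zero.

**The $\ell_1$ part.** Since $p_iq_i(\theta)=\mathbb P(E_i,\,u=\theta)$,

$$p_i\|q_i-q_0\|_1\le\|p_iq_i-p_0q_0\|_1+|p_i-p_0|\le2\,\mathbb P(E_i\triangle E_0).$$

Exactly $b_U$ of the events $E_i\triangle E_0$ occur. Summing over $i$ gives

$$\mathbb E\sum_{i\in U}\|q_i-q_0\|_1\le2\,\mathbb E\,b_U.$$

Thus, in expectation, the last term of $\Gamma$ absorbs the $\ell_1$ part of $\rho\,\Omega_U$.

**The $\ell_2$ part.** Let $\nu$ be the law of $u$, so that $p_iq_i(\theta)\le\nu(\theta)$. By the Jensen and Cauchy–Schwarz inequalities,

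$$\mathbb E\sum_\theta\Big(\sum_{i\in U}q_i(\theta)^2\Big)^{1/2}\le\sum_\theta\Big(\sum_{i=1}^np_iq_i(\theta)^2\Big)^{1/2}\le\sum_\theta\Big(\nu(\theta)\sum_{i=1}^nq_i(\theta)\Big)^{1/2}\le\sqrt n .$$

Also, $\sum_\theta(\sum_{i\in U}q_0(\theta)^2)^{1/2}=\sqrt{|U|}\le\sqrt n$. By the triangle inequality, the $\ell_2$ part of $\rho\,\Omega_U$ has expectation at most $2\rho\sqrt n$. ∎

### C.4 Proof of Lemma 3

For a unit vector $a\in\mathbb R^n$, let $Y_a=\sup_\theta|\sum_ia_i\xi_i(\theta)|$. Write $z_{ij}$ for the samples in $S_i$. By symmetrization with independent signs $\epsilon_{ij}$,

$$\mathbb EY_a\le\frac2m\,\mathbb E\sup_\theta\Big|\sum_{i,j}a_i\epsilon_{ij}\ell(\theta,z_{ij})\Big| .$$

Given the data, the process on the right is sub-Gaussian for the metric $\sqrt m\,\|\cdot\|_{L_2(P)}$, where $P=\sum_{i,j}(a_i^2/m)\delta_{z_{ij}}$ is a probability measure. Dudley's inequality and (F4) give $\mathbb EY_a\le C\sqrt{d/m}$. Changing $z_{ij}$ changes $Y_a$ by at most $|a_i|/m$, so McDiarmid's inequality gives

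$$\mathbb P\big(Y_a>C\sqrt{d/m}+y\big)\le e^{-2my^2}\quad\text{for all }y\ge0.$$

For each set of $s$ coordinates, take a $\frac12$-net of the corresponding unit sphere, of size at most $5^s$. Let $\mathcal V$ consist of these nets and the vector $\mathbf 1/\sqrt n$. Then $|\mathcal V|\le(10en/s)^s$ and $\widehat\rho\le2\max_{a\in\mathcal V}Y_a$. A union bound with $y=\sqrt{\log(|\mathcal V|/\delta)/(2m)}+t/2$ proves the first claim.

For the second claim, let $T$ index the $s$ largest values of $|\xi_i(\theta)|$. These coordinates contribute at most $\widehat\rho\,\|a\|_2$. Every other coordinate satisfies $|\xi_i(\theta)|\le\widehat\rho/\sqrt s$, so the rest contribute at most $\widehat\rho\,\|a\|_1/\sqrt s$. ∎

### C.5 Proofs of Theorem 2 and Its Corollaries

**Proof of Theorem 2.** Fix $U\subseteq\mathcal C$ and $u\in\Theta$. Since $\mathcal R_i=\mathcal L_i+\xi_i$ on $U$, the left side of (2) equals

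$$\underbrace{\sum_{i\in U}\big(\mathcal L_i(q_i)-\mathcal L_i(u)\big)}_{\rm(a)}+\underbrace{\sum_{\theta\in\mathcal F}\sum_{i\in U}\big(q_i(\theta)-q_0(\theta)\big)\xi_i(\theta)}_{\rm(b)}+\underbrace{\sum_{i\in U}\big(\xi_i(q_0)-\xi_i(u)\big)}_{\rm(c)}.$$

Replacing $u$ by its approximation in $\mathcal F$ changes (a) by at most $\rho\sqrt n$. So Lemma 2 gives

$${\rm(a)}\le3\rho\sqrt n+2\rho\,b_U/\sqrt s-\rho\,\Omega_U(q).$$

Lemma 3 gives ${\rm(b)}\le\widehat\rho\,\Omega_U(q)$. That lemma is uniform in $a$ and $\theta$, so it does not matter that $q$, $\mathcal F$ and $U$ depend on the data.

For (c), apply Lemma 3 to the indicator of $U$ if $|U|\le n/2$. Otherwise, apply it to the indicator of $[n]\setminus U$ and use $|\sum_{i=1}^n\xi_i(\theta)|\le\widehat\rho\sqrt n$. In both cases, $|\sum_{i\in U}\xi_i(\theta)|\le\widehat\rho\,(2\sqrt n+b_U/\sqrt s)$ for all $\theta$. Term (c) is at most twice this.

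Since $\Omega_U(q)\le4n$, adding the three bounds yields

$$\sum_{i\in U}\big(\mathcal R_i(q_i)-\mathcal R_i(u)\big)\le\rho\Big(7\sqrt n+\frac{4b_U}{\sqrt s}\Big)+10n(\widehat\rho-\rho)_+ . \tag{7}$$

By Lemma 3, $\widehat\rho\le\rho$ with probability at least $1-\delta$. This proves (2).

For (3), take $U=\mathcal C$, so that $b_U=b\le\sqrt{ns}$. Integrating the tail bound of Lemma 3 gives $\mathbb E(\widehat\rho-\rho)_+\le2\delta/\sqrt m$. With $\delta=1/n$, inequality (7) gives

$$k\,\mathbb E\,\mathcal E\le11\rho\sqrt n+20/\sqrt m.$$

If $s=1$, then $s\log(en/s)\le d$. Otherwise $b^2/n\le s\le2b^2/n$, so $s\log(en/s)\le4(b^2/n)\log(en/b)$. Substituting into $\rho$ proves (3). ∎

**Proof of Corollary 1.** Here $s\log(en/s)\le2d$, so $\rho\le2C_0\sqrt{d/m}$. Also $b_U/\sqrt s\le\sqrt n+|U|\sqrt{\log(en)/d}$. The right side of (2) is therefore at most

$$C_1\big(\sqrt{nd}+|U|\sqrt{\log(en)}\big)/\sqrt m.$$

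Let $U$ be the set of correct clients that violate the stated inequality. Let $u$ run along a minimizing sequence of $\mathcal R_{\mathcal C}$, so that $\limsup\mathcal R_i(u)\le\inf\mathcal R_i+2\Phi_i$. Then (2) gives $|U|\sqrt{nd}/(\eta k)\le\sqrt{nd}$, that is, $|U|\le\eta k$. ∎

**Proof of Corollary 2.** The server tags each sample with the index of its sender and runs Algorithm 2 with parameter set $\mathcal P$. Client $i$ uses the $i$th component of the assignment it draws. The tagged distributions have disjoint supports, which Theorem 2 allows. ∎

### C.6 Proofs of Propositions 1 and 2

Both proofs use $K$ scenarios that produce the same reports.

**Overlapping federations.** There are integers $K\ge2$ and $g\ge1$, and sets $\mathcal C_1,\dots,\mathcal C_K\subseteq[n]$ of size $k$, with the following properties. The intersections $I_{vw}=\mathcal C_v\cap\mathcal C_w$ are pairwise disjoint and have size $g$, and

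$$(K-1)g\ge k/2,\qquad1/g\ge\min\{1,n/(3k^2)\}. \tag{8}$$

If $n<2k$, take $K=2$, $g=k$ and $\mathcal C_1=\mathcal C_2$.

Otherwise, take $K=\min\{\lfloor n/k\rfloor,k+1\}$ and $g=\lfloor k/(K-1)\rfloor$. Assign $g$ clients to each pair $\{v,w\}$, and complete each $\mathcal C_v$ with $k-(K-1)g$ private clients. This uses at most $Kk\le n$ clients. The first inequality in (8) follows from $\lfloor x\rfloor\ge x/2$ for $x\ge1$. For the second, either $K=k+1$ and $g=1$, or $K-1=\lfloor n/k\rfloor-1\ge n/(3k)$.

**Lemma 4.** *Let $Q_+,Q_-$ be distributions at total variation distance at most $1/2$. There are independent uniform vectors $\omega^1,\dots,\omega^K\in\{\pm1\}^d$, and variables $X_{vw,j}$ indexed by unordered pairs $\{v,w\}$ and $j\in[d]$, with the following property. For each $v$, given $\omega^v$, the variables $(X_{vw,j})_{w\ne v,\,j\in[d]}$ are independent and $X_{vw,j}\sim Q_{\omega_j^v}$.*

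*Proof.* Let $Q_0$ be the measure $\min\{Q_+,Q_-\}$, normalized to have mass one. Then $Q_0\le2Q_\pm$, so $2Q_\pm-Q_0$ are probability measures. Given all the sign vectors, draw the variables independently: use $Q_0$ if $\omega_j^v\ne\omega_j^w$, and $2Q_{\omega_j^v}-Q_0$ otherwise.

Now condition only on $\omega^v$. Each $X_{vw,j}$ depends on its own independent sign $\omega_j^w$. Averaging over that sign gives the law $Q_{\omega_j^v}$. ∎

**The scenarios.** In each proof below we choose data distributions $P_\omega$ and build the reports of $I_{vw}$ from $X_{vw}$. Private clients of $\mathcal C_v$ report fresh samples from $P_{\omega^v}$, and unused clients report a fixed dataset.

In scenario $v$, the correct set is $\mathcal C_v$ and every distribution equals $P_{\omega^v}$. Lemma 4 will ensure that, given $\omega^v$, the reports of $\mathcal C_v$ are i.i.d. from $P_{\omega^v}$. A static adversary then realizes the scenario by drawing all other reports from their conditional law given $\omega^v$ and the correct data.

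Let $e_v(\cdot)\ge0$ be the excess risk under $P_{\omega^v}$. Suppose that for every $i\in I_{vw}$, the expected excess risks of client $i$ in scenarios $v$ and $w$ sum to at least $a$. Summing over pairs and using (8), some scenario has

$$\mathbb E\,\mathcal E\ge\frac{\binom K2ga}{Kk}\ge\frac a4 . \tag{9}$$

The same then holds for some fixed value of $\omega^v$. Below, $\operatorname{dist}$ is the fraction of coordinates on which two sign vectors differ. Note that $\mathbb E\operatorname{dist}(\omega^v,\omega^w)=1/2$.

**Proof of Proposition 1.** Take $\ell(\theta,z)=-\langle\theta,z\rangle$ and $P_\omega=\mathcal N(\gamma\omega,\sigma^2I)$, with $\gamma=\sigma/(2\sqrt{gm})$. Let $Q_\pm=\mathcal N(\pm\gamma,\sigma^2)^{\otimes gm}$. Their Kullback–Leibler divergence is $1/2$, so Lemma 4 applies by Pinsker's inequality. Use $X_{vw,j}$ as the $j$th coordinates of the $gm$ samples of $I_{vw}$. The reports are identical in all scenarios.

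For $\theta\in\Theta$,

$$e_v(\theta)=\gamma\big(B\sqrt d-\langle\theta,\omega^v\rangle\big)\ge\frac{\gamma\sqrt d}{2B}\Big\|\theta-\frac{B\omega^v}{\sqrt d}\Big\|^2 .$$

Hence $e_v(\theta)+e_w(\theta)\ge\gamma B\sqrt d\,\operatorname{dist}(\omega^v,\omega^w)$. So (9) holds with $a=\gamma B\sqrt d/2$, and (8) completes the proof. ∎

**Proof of Proposition 2.** Identify a shattered set with $[d]$. For $x\in[d]$ and $y\in\{\pm1\}$, let

$$P_\omega(x,y)=\frac{1+\gamma y\omega_x}{2d},\qquad\text{where }\gamma=\frac14\min\{1,\sqrt{d/\Lambda}\}\text{ and }\Lambda=8gm.$$

The Bayes classifier $\omega$ is realized in the class, and any classifier $h$ has excess risk $\gamma\operatorname{dist}(h,\omega)$.

Let $Q_\pm$ be the law of two independent Poisson counts with means $\Lambda(1\pm\gamma)/(2d)$ and $\Lambda(1\mp\gamma)/(2d)$. Since $\gamma\le1/4$,

$$\mathrm{KL}(Q_+\|Q_-)=\frac{\Lambda\gamma}d\log\frac{1+\gamma}{1-\gamma}\le\frac{8\Lambda\gamma^2}{3d}\le\frac16,$$

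so Lemma 4 applies. Read $X_{vw,x}$ as the numbers of copies of $(x,+1)$ and $(x,-1)$, and put all the examples of the pair $\{v,w\}$ in uniformly random order. Given $\omega^v$, the resulting lists for $w\ne v$ are independent. Each consists of a Poisson$(\Lambda)$ number of i.i.d. samples from $P_{\omega^v}$.

Distribute the first $gm$ examples of each list among the clients of $I_{vw}$. In scenario $v$, complete any list that is too short with fresh samples from $P_{\omega^v}$. The correct data then have exactly the required law.

By the Chernoff bound, a given list is too short with probability at most $\exp(gm-\Lambda(1-1/e))\le e^{-4m}\le(en)^{-4}$. There are at most $n$ lists. So with probability at least $3/4$ no list is too short, and the reports agree in all scenarios.

Use the same protocol randomness in all scenarios. On this event, a client of $I_{vw}$ receives the same classifier $h$ in scenarios $v$ and $w$, and $e_v(h)+e_w(h)\ge\gamma\operatorname{dist}(\omega^v,\omega^w)$. Thus (9) holds with $a=\gamma(\frac12-\frac14)$, and (8) completes the proof. ∎

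**Remark.** If $f\ge n/2$, we may instead take two sets $\mathcal C_1,\mathcal C_2$ that share a single client. The same argument with $g=1$ gives that client expected excess risk at least $c\min\{1,\sqrt{d/m}\}$ in one scenario, although its discrepancy is zero. So exceptional clients cannot be excluded from Corollary 1.

### C.7 Proof of Proposition 3

Assume $b\ge1$, since otherwise Proposition 2 suffices. A few clients will carry a signal, and the adversary will make all the reports look like pure noise. Set

$$r=\lceil\log(n/b)\rceil,\qquad\gamma=\tfrac14\sqrt{r/m},\qquad\pi=\frac b{32n}.$$

Since $b\le n/2$, we have $\frac12\log(en/b)\le r\le\log(en/b)\le\min\{d,m\}$.

**The instance.** On $r$ shattered points, let $P_\omega(x,y)=(1+\gamma y\omega_x)/(2r)$, and let $P_0$ be uniform. Draw $\omega\in\{\pm1\}^r$ uniformly. Independently, make each client *planted* with probability $\pi$. Planted clients have distribution $P_\omega$, and the others have $P_0$.

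The classifier $\omega$ is optimal for every client. So if client $i$ receives $h_i$, then $k\mathcal E$ is the sum of $\gamma\operatorname{dist}(h_i,\omega)$ over the correct planted clients.

Let $Z$ be the density of $P_\omega^{\otimes m}$ with respect to $P_0^{\otimes m}$, and call a dataset *typical* if $Z\le(1-\pi)/\pi$. Under $P_\omega^{\otimes m}$, the mean of $Z$ is $(1+\gamma^2)^m\le e^{r/16}\le n/b$. By Markov's inequality, a planted dataset is atypical with probability at most $\frac\pi{1-\pi}\cdot\frac nb\le\frac1{16}$.

**The attack.** The adversary marks clients independently, as follows.

- A planted client is marked exactly when its dataset is atypical.
- An unplanted client with a typical dataset is marked with probability $\pi Z/(1-\pi)$. Other unplanted clients are not marked.

Let $\widetilde S_i=S_i$ for unmarked clients, and let $\widetilde S_i$ be a fresh draw from $P_0^{\otimes m}$ for marked ones.

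Given $\omega$, the unmarked datasets have sub-probability density $1-\pi$ with respect to $P_0^{\otimes m}$. Indeed, on typical datasets this density is $\pi Z+(1-\pi)-\pi Z$, and on atypical ones it is $1-\pi$. Therefore the $\widetilde S_i$ are i.i.d. with law $P_0^{\otimes m}$ and independent of $\omega$. Each client is marked with probability $\pi$.

Suppose that at most $f$ clients are marked and at most $k$ are planted. The adversary then chooses $\mathcal C$ to be $k$ unmarked clients, including all the unmarked planted ones, and the reports are $(\widetilde S_i)_{i\in[n]}$. Otherwise it chooses any $\mathcal C$ and changes nothing.

**The error.** Condition on client $i$ being planted. Let $h$ be the classifier that the protocol gives client $i$ on the reports $S_i$ and $(\widetilde S_j)_{j\ne i}$. Among these reports, only $S_i$ carries information about $\omega$.

If $\omega$ and $\omega'$ differ in one coordinate, then

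$$\mathrm{KL}(P_\omega^{\otimes m}\|P_{\omega'}^{\otimes m})=\frac{m\gamma}r\log\frac{1+\gamma}{1-\gamma}\le\frac16.$$

By Pinsker's inequality, $h$ errs on each coordinate with probability at least $(1-1/\sqrt{12})/2\ge1/3$. So $\mathbb E\operatorname{dist}(h,\omega)\ge1/3$.

Client $i$ is correct and receives $h$ unless one of three events occurs: its dataset is atypical, more than $f$ other clients are marked, or at least $k$ other clients are planted. By Markov's inequality, these have total probability at most

$$\frac1{16}+\frac{\pi n}f+\frac{\pi n}k\le\frac18.$$

Summing over $i$,

$$\mathbb E\,\mathcal E\ge\frac{n\pi\gamma}k\Big(\frac13-\frac18\Big)\ge c\,\frac bk\sqrt{\frac{\log(en/b)}m}.$$

Some fixed choice of $\omega$ and of the planted set does at least as well as this average. ∎

### C.8 Proof of Theorem 3

The bound $\mathcal E\le1$ is trivial. Local empirical risk minimization gives $\mathbb E\,\mathcal E\le C\sqrt{d/m}$ even against an adaptive adversary. Indeed, it satisfies $\mathcal E\le2\max_i\sup_\theta|\xi_i(\theta)|$, and Lemma 3 with $s=\delta=1$ bounds the expectation of this quantity because $\log(en)\le d$. Algorithm 2 achieves the third term, by (3). Running the best of these protocols proves the upper bound.

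For the lower bound, write

$$x=\min\Big\{1,\sqrt{\frac dm}\Big\},\qquad y=\frac{\sqrt{nd}}{k\sqrt m},\qquad z=\frac bk\sqrt{\frac{\log(en/b)}m}.$$

By Propositions 2 and 3, the minimax value is at least

$$c\max\{\min\{x,y\},z\}\ge\frac c2\min\{x,y+z\}.$$

If $d\ge n$, then $b\sqrt{\log(en/b)}\le n\le\sqrt{nd}$, so $z\le y$. Proposition 2 alone then suffices, and it uses only a static adversary and identical distributions. ∎
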